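# Replaying a Solution: A Short Proof for Domain-Escape Pruning in Policy-Space Search

Claude

*Autonomous unpublished manuscript*

## Abstract

AND\* solves fully-observable non-deterministic (FOND) planning tasks with fair actions by a best-first search over policies. Messa and Pereira (2026) proved that it stays sound and complete when it expands only one policy per pair of domain and escape sets, provided it calls their repair procedure, the concretizer. They also proved that it then returns solutions of minimal size when guided by the $\Delta_\downarrow$ heuristic with LM-Cut. In this work, we give a shorter proof of this theorem. We read the expanded part of the search as a decision diagram and replay a fixed solution through it. The replay can only end in the queue, and this one fact yields both completeness and optimality. Optimality holds for every admissible and goal-aware evaluation function that depends only on the domain and escape sets.

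**Keywords:** FOND Planning, Heuristic Search, Equivalence Pruning, Optimality

## 1. Introduction

When an action has several possible outcomes, a plan must say what to do after each of them. In FOND planning, such a plan is a policy, which maps states to actions. Policies have been computed by symbolic fixpoints (Cimatti et al., 2003), by repeated calls to a classical planner (Kuter et al., 2008; Muise et al., 2012), and by compilation to SAT (Geffner and Geffner, 2018). AND\* (Messa and Pereira, 2023) instead builds them one mapping at a time, in the best-first manner of A\* (Hart et al., 1968).

Messa and Pereira (2026) prune this search by treating two policies as equivalent when they map the same states and lead to the same unmapped states. The pruning can discard every policy that extends to a solution, because the retained policy may be bound to close an inescapable cycle. Their main theorem (Theorem 2 there) says that the *concretizer*, which rebuilds the mappings from the two sets, makes up for this loss. The search remains sound and complete, and it is optimal under $\Delta_\downarrow$ with LM-Cut.

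Their proof is the simplest earlier one we know. It has four lemmas on the concretizer and three on the search, together with a predicate for "good" candidates that ranges over all optimal solutions. Completeness is obtained by contradiction from the earliest-removed good candidate of largest size. Optimality takes a second contradiction, which also uses a monotonicity property of the heuristic.

In this work, we prove the concretizer correct directly and use a single lemma on the search. Each expansion asks which action to take in some state, and we let a fixed solution supply the answers. The policy assembled from these answers is always part of that solution, and it does not matter whether the search pruned it or ever generated it. Completeness is then immediate, and optimality is one chain of inequalities. The predicate, the extremal choice, the second contradiction and the monotonicity property are no longer needed.

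Several ingredients come from earlier work. The algorithms and the heuristic are Messa and Pereira's, and so is the step of adding the same mapping to two equivalent policies (2026, Lemma 6). Merging partial solutions under such an equivalence is standard in dynamic programming (Karp and Held, 1967) and in decision diagrams (Bergman et al., 2016). Our Lemma 1 is modeled on the classical fact that A\* keeps an open node on an optimal path (Hart et al., 1968).

### 1.1. Outline

- Section 2 gives the **background** on policies and heuristics.
- Section 3 treats **the concretizer** and then proves the theorem on **domain-escape pruning**.
- Section 4 concludes, and Appendix A lists the notation.

## 2. Background on FOND Planning and Policy-Space Search

A FOND task induces a finite set of states $\mathcal S$, an initial state $s_{\mathcal I}$, goal states $\mathcal S_*\subseteq\mathcal S$, and a finite set of actions $\mathcal A$. An action $a$ applicable to a state $s$ has a nonempty set of successors $\mathtt{succs}(s,a)$. As in Messa and Pereira (2026), actions are fair, so solutions are strong-cyclic policies, defined next.

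A *policy* $\pi$ is a partial function from non-goal states to applicable actions. Its *size* is $|\pi|=|\mathtt{dom}(\pi)|$. The *$\pi$-successors* of $s\in\mathtt{dom}(\pi)$ are the states in $\mathtt{succs}(s,\pi[s])$, and a *$\pi$-trajectory* moves to a $\pi$-successor at each step. The set $\mathtt{escape}(\pi)$ consists of the $\pi$-successors that lie outside $\mathtt{dom}(\pi)$. We write

$$\mathtt{remain}(\pi)=\big(\mathtt{escape}(\pi)\cup\{s_{\mathcal I}\}\big)\setminus\big(\mathtt{dom}(\pi)\cup\mathcal S_*\big).$$

A policy is *proper* if from each state of its domain some $\pi$-trajectory leaves the domain. It is a *solution* if it is proper and $\mathtt{remain}(\pi)=\emptyset$.

If $\pi_*$ is a solution and $\rho\subseteq\pi_*$, then

$$\rho\text{ is proper}\qquad\text{and}\qquad\mathtt{remain}(\rho)\subseteq\mathtt{dom}(\pi_*)\setminus\mathtt{dom}(\rho).\tag{1}$$

For the first claim, cut a $\pi_*$-trajectory to a goal at its first state outside $\mathtt{dom}(\rho)$. For the second, observe that $\pi_*$ maps every non-goal state that is initial or a $\pi_*$-successor.

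The *signature* of $\pi$ is $\mathtt{sign}(\pi)=\langle\mathtt{dom}(\pi),\mathtt{escape}(\pi)\rangle$. It determines $\mathtt{remain}(\pi)$. It also determines the effect of a new mapping: if $\mathtt{sign}(\pi)=\langle D,E\rangle$ and $s\notin D$, then

$$\mathtt{sign}(\pi\cup\{s\mapsto a\})=\big\langle D\cup\{s\},\ (E\cup\mathtt{succs}(s,a))\setminus(D\cup\{s\})\big\rangle.\tag{2}$$

### 2.1. Optimality and Heuristics

AND\* orders policies by an evaluation function $f$. For optimality we use three properties.

- **(F1)** $f(\pi)$ depends only on $\mathtt{sign}(\pi)$.
- **(F2)** $f(\pi)\ge|\pi|$.
- **(F3)** $f(\rho)\le|\pi_*|$ whenever $\pi_*$ is a solution and $\rho\subseteq\pi_*$ is empty or maps $s_{\mathcal I}$.

The function $f$ is *admissible* if the inequality in (F3) holds for all $\rho\subseteq\pi_*$. It is *goal-aware* if $f(\pi_*)=|\pi_*|$ for every solution $\pi_*$.

The heuristic $\Delta_\downarrow$ is built from an admissible classical heuristic $h$. This means that $h(s)$ is at most the number of steps of any trajectory from $s$ to a goal. LM-Cut, computed on the unit-cost task in which each outcome is a separate action, has this property (Helmert and Domshlak, 2009).

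List $\mathtt{dom}(\pi)\cup\mathtt{remain}(\pi)$ as $s_1,\dots,s_n$ with $h(s_1)\ge\dots\ge h(s_n)$. Then

$$\Delta_\downarrow(\pi)=\max\Big\{\,n,\ \ \max_{1\le i\le n}\big(i-1+h(s_i)\big),\ \ n-1+\min_{s\in\mathtt{escape}(\pi)}h(s)\Big\}.\tag{3}$$

The second term is omitted if $n=0$, the third is omitted if $\pi=\emptyset$, and $\min\emptyset=\infty$. This is the form written out by Messa and Pereira (2024, Equations 1 and 2), which slightly refines their 2023 version. Note 1 shows that the proof covers that version too.

## 3. Policy Equivalence Pruning

### 3.1. The Concretizer

The concretizer receives a set $D$ of non-goal states and a set $E$ of states disjoint from $D$. It maps the states of $D$ backwards from $E$, keeping the unmapped ones in $U$.

**Algorithm 1: The concretizer** (Messa and Pereira, 2026, Algorithm 3)

```
1  σ := ∅,  U := D
2  while U ≠ ∅:
3      if some s ∈ U and some a applicable to s satisfy
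               succs(s,a) ⊆ D ∪ E  and  succs(s,a) ⊄ U:
4          choose such a pair;  σ := σ ∪ {s ↦ a},  U := U \ {s}
5      else: return ⊥
6  return σ
```

The original asks that $\mathtt{succs}(s,a)$ meet $E\cup(D\setminus U)$. Given the first condition of Line 3, this is the same as the second.

#### 3.1.1. Theoretical Properties

**Theorem 1.** *If there is a proper policy with domain $D$ and escape set contained in $E$, then Algorithm 1 returns one. Otherwise it returns $\bot$.*

*Proof.* There are at most $|D|$ iterations. Suppose $\sigma$ is returned. Its domain is $D$, and all $\sigma$-successors lie in $D\cup E$. Each state of $D$ has a $\sigma$-successor that is in $E$ or was mapped earlier. Following such successors leads to $E$, so $\sigma$ is a policy as described.

Conversely, let $\rho$ be a policy as described, and let $U\neq\emptyset$. Since $\rho$ is proper, some $\rho$-trajectory starts in $U$ and leaves it. The step at which it leaves gives a pair $\langle s,\rho[s]\rangle$ that passes Line 3. Hence Line 5 is never reached. $\square$

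### 3.2. Domain-Escape Equivalence Pruning

**Algorithm 2: AND\* with domain-escape pruning and the concretizer** (Messa and Pereira, 2026, Algorithm 4)

```
 1  Queue := {∅},  Done := ∅
 2  while Queue ≠ ∅:
 3      remove from Queue a policy π with least f(π)
 4      if remain(π) = ∅:
 5          if π is a solution: return π
 6          σ := concretizer(sign(π));  if σ is a solution: return σ
 7      if sign(π) ∉ Done:
 8          insert sign(π) in Done
 9          if remain(π) ≠ ∅:
10              select a state s ∈ remain(π)
11              insert π ∪ {s ↦ a} in Queue for each a applicable to s
12  return ⊥
```

A policy is *generated* when it enters $\mathtt{Queue}$, and *expanded* when Line 8 is executed for it. Tie-breaking and state selection are arbitrary and may depend on the history of the run. Every generated policy is empty or maps $s_{\mathcal I}$, because $\mathtt{remain}(\emptyset)\subseteq\{s_{\mathcal I}\}$.

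The run can be pictured as a decision diagram whose nodes are the generated signatures. An expanded node is labeled with the state selected at Line 10 and has one outgoing edge per applicable action. To *replay* a solution is to walk down from the root, always taking the action that the solution prescribes.

#### 3.2.1. Example

We shorten the example in Figure 2 of Messa and Pereira (2026). The initial state is $s_B$, the goal is $s_F$, and the actions are

$$s_B\xrightarrow{b}\{s_C,s_D,s_E\},\quad s_C\xrightarrow{c}\{s_D\},\quad s_D\xrightarrow{d_L}\{s_E\},\quad s_D\xrightarrow{d_R}\{s_C\},\quad s_E\xrightarrow{e}\{s_F\}.$$

Suppose states are selected in the order $s_B,s_D,s_C,s_E$. Both actions for $s_D$ give the signature $\langle\{s_B,s_D\},\{s_C,s_E\}\rangle$. If the policy with $d_R$ is expanded first, the search continues along $b,d_R,c,e$ and builds a policy that is trapped in $\{s_C,s_D\}$.

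The only solution, $b,d_L,c,e$, is then never generated. Its replay nevertheless visits the same signatures, so the concretizer succeeds on the last one.

#### 3.2.2. Theoretical Properties

**Lemma 1 (Replay).** *Let $\pi_*$ be a solution. Whenever Line 2 is reached, $\mathtt{Queue}$ contains a policy with the same signature as some $\rho\subseteq\pi_*$.*

*Proof.* Pause the run at Line 2. Starting from $\rho=\emptyset$, we grow $\rho$ inside $\pi_*$ so that it always has the signature of a generated policy.

Suppose $\mathtt{sign}(\rho)\in\mathtt{Done}$, and let $\pi$ be the expanded policy with this signature. By (1), $\rho$ is proper. By Theorem 1, the concretizer on this signature therefore yields a proper $\sigma$ with $\mathtt{remain}(\sigma)\subseteq\mathtt{remain}(\pi)$. Since the run did not return at $\pi$, we must have $\mathtt{remain}(\pi)\ne\emptyset$.

So Line 10 selected some $s\in\mathtt{remain}(\pi)=\mathtt{remain}(\rho)$. By (1), $\pi_*$ maps $s$, and Line 11 generated $\pi\cup\{s\mapsto\pi_*[s]\}$. Add $s\mapsto\pi_*[s]$ to $\rho$. By (2), the enlarged $\rho$ has the signature of that generated policy.

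After at most $|\pi_*|$ such steps, $\mathtt{sign}(\rho)\notin\mathtt{Done}$. Every policy removed so far has its signature in $\mathtt{Done}$, so the generated policy with signature $\mathtt{sign}(\rho)$ is still in $\mathtt{Queue}$. $\square$

The next lemma does not concern pruning. The original proof imports admissibility from Messa and Pereira (2023). We include an argument to keep this work self-contained.

**Lemma 2.** *If $h$ is admissible, then $\Delta_\downarrow$ satisfies (F1)–(F3).*

*Proof.* (F1) and (F2) can be read off (3). For (F3), let $k=|\pi_*|$ and $M=\mathtt{dom}(\rho)\cup\mathtt{remain}(\rho)=\{s_1,\dots,s_n\}$, ordered as in (3). By (1), $M\subseteq\mathtt{dom}(\pi_*)$, so $n\le k$.

Let $\omega_i$ be a shortest $\pi_*$-trajectory from the set $\{s_1,\dots,s_i\}$ to a goal. Its inner states are distinct and lie in $\mathtt{dom}(\pi_*)\setminus\{s_1,\dots,s_i\}$. It thus has at most $k-i+1$ steps, and every state on it has $h$-value at most $k-i+1$. Its first state has $h$-value at least $h(s_i)$, so $i-1+h(s_i)\le k$.

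If $\rho\ne\emptyset$, then $\rho$ maps $s_{\mathcal I}$, so $\mathtt{remain}(\rho)\subseteq\mathtt{escape}(\rho)$. The trajectory $\omega_n$ either starts in $\mathtt{remain}(\rho)$, or starts in $\mathtt{dom}(\rho)$ and leaves $M$ at its first step. In both cases it meets $\mathtt{escape}(\rho)$. The third term of (3) is therefore at most $(n-1)+(k-n+1)=k$. $\square$

**Theorem 2.** *For every $f$, Algorithm 2 terminates, returning a solution if the task has one and $\bot$ otherwise. The returned solution has minimal size if $f$ satisfies (F1)–(F3), and in particular if $f$ is $\Delta_\downarrow$ with LM-Cut.*

*Proof.* There are finitely many signatures. Each is expanded at most once and then generates at most $|\mathcal A|$ policies, so the run terminates. Lines 5 and 6 return only solutions.

Let $\pi_*$ be any solution. By Lemma 1, $\mathtt{Queue}$ is never empty at Line 2, so a solution is returned. Its size is $|\pi|$, where $\pi$ is the last policy removed.

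By Lemma 1 again, just before that removal $\mathtt{Queue}$ contained a policy $\pi'$ with the signature of some $\rho\subseteq\pi_*$. Like $\pi'$, the policy $\rho$ is empty or maps $s_{\mathcal I}$. Applying (F2), Line 3, (F1) and (F3) in turn gives

$$|\pi|\ \le\ f(\pi)\ \le\ f(\pi')\ =\ f(\rho)\ \le\ |\pi_*|.$$

The claim about $\Delta_\downarrow$ follows from Lemma 2. $\square$

**Note 1.** *In Theorem 2, goal-awareness can replace (F2).*

*Proof.* We used (F2) only for the last removed policy $\pi$. By (F1), it suffices to find a solution with the signature of $\pi$.

Take the returned solution and switch to $\pi[s]$ at each state $s$ that has a $\pi$-successor in $\mathtt{escape}(\pi)$. The result has exactly the signature of $\pi$, so its $\mathtt{remain}$ set is empty. It is also proper: a trajectory of the returned solution to a goal either survives or meets a switched state, from which one step leaves the domain. $\square$

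Hence Algorithm 2 is optimal for every admissible and goal-aware $f$ that depends only on the signature. This includes the 2023 version of $\Delta_\downarrow$, which is likewise defined from the domain and escape sets. Messa and Pereira (2023) prove that it is admissible and goal-aware whenever $h$ is admissible.

## 4. Conclusion and Future Work

We gave a short proof that AND\* with domain-escape pruning and the concretizer is sound and complete, and that it is optimal under $\Delta_\downarrow$ with LM-Cut. The argument about the search consists of replaying one solution through the expanded signatures until it arrives in the queue.

The replay relies on the domain being part of the signature, and Messa and Pereira (2026) show that pruning by escape sets alone is incomplete. It would be useful to know how much of the domain a signature must retain for a replay to go through.

## Appendix A. Glossary of Symbols and Functions

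| Symbol | Meaning |
|---|---|
| $\mathtt{succs}(s,a)$ | Possible outcomes of action $a$ in state $s$ |
| $\mathtt{dom}(\pi)$ | States to which $\pi$ assigns an action |
| $\mathtt{escape}(\pi)$ | Unmapped $\pi$-successors |
| $\mathtt{remain}(\pi)$ | Unmapped non-goal states that are initial or in $\mathtt{escape}(\pi)$ |
| $\mathtt{sign}(\pi)$ | The pair $\langle\mathtt{dom}(\pi),\mathtt{escape}(\pi)\rangle$ |
| $\mathtt{Queue}$ | Generated policies not yet removed |
| $\mathtt{Done}$ | Signatures of expanded policies |
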